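\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Sub}{\mathcal{E}}
\newcommand{\X}{\overline{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\hat d}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Slin}{S^{\mathrm{Lin}}}

\begin{document}
\begin{frontmatter}

\title{Multi-stage Stochastic Optimal Power Flow with Lossless Storage: Reduction to Single-Battery Problems up to a Logarithmic Capacity Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex relaxations do not reduce the size of multi-stage stochastic Optimal Power Flow problems: scenario trees grow exponentially with the horizon, and dynamic programming with the number of batteries. We give a way around both obstacles. We consider $n$ lossless batteries of arbitrary sizes and common duration, which start and end half full. The cost is the energy bill, at a random price, plus a cost of line losses. In the model with quadratic losses and no network limits, we prove that for every network and all bounded random demands and prices, the problem has a relaxation made of polynomially many independent single-battery problems. A fixed linear combination of their solutions is a non-anticipative policy which does at least as well as the optimal one, using batteries enlarged by the factor $4+\log_2\kappa$. Here $\kappa$ is polynomial in $n$ and in the spread of resistances and capacities. The factor depends neither on the horizon nor on the noise, and its order is optimal among decompositions of this type. No enlargement is needed if the demands have a common shape, the price is constant and the batteries have no power rating. For finite-state Markov data, the policies are computed in time polynomial in the horizon, the numbers of buses and of states, the magnitude of the data and the inverse accuracy. Finally, on a radial network whose limits leave an explicit margin to the policy, the policy is feasible for the non-convex AC problem. Its cost exceeds the second-order cone bound for the original batteries by at most a fraction of the cost of losses, quadratic in the voltage drop.
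\end{abstract}

\begin{keyword}
Optimal Power Flow, multistage stochastic optimization, energy storage, decomposition, relaxation gap
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}
A distribution feeder may host dozens of batteries, which must be operated over many time steps without knowledge of future solar production, demand or prices. Their decisions are coupled in space by the lines and in time by the states of charge. An operator would like a policy which can be computed at this scale, together with a guarantee against the best non-anticipative policy.

\subsection{Optimal Power Flow Problem}
The Alternating Current Optimal Power Flow (AC OPF) problem is non-convex. On radial networks, its Second-Order Cone (SOC) relaxation is exact under a priori conditions \cite{farivar,gan,huang}. Grangereau, van Ackooij and Gaubert \cite{gvg} carried such conditions over to the multi-stage stochastic problem with storage, and bounded the relaxation gap.

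The convex program which remains is indexed by a scenario tree. The experiments of \cite{gvg} use nine stages and at most twelve scenarios, and the available guarantees for scenario trees require a size exponential in the number of stages \cite{pflug}. Dynamic programming avoids the tree for Markov data, but its state has one coordinate per battery. The worst-case bounds for its cutting-plane variants are exponential in this dimension \cite{lan,zhang}. A single battery raises neither difficulty.

\subsection{Contributions}
We reduce the control of many batteries to that of one. The batteries are lossless, have a common duration, and start and end half full. The cost is linear in the imported energy and in the losses. The first three results concern the quadratic-loss model $(Q)$ of Section~\ref{sec:model}, which has no network limits.

Our main result, Theorem~\ref{th:main}, holds for every network and all bounded random demands and prices. We pool the batteries and the demands around each bus, at a logarithmic number of spatial scales. Each pool is operated on its own, as a single battery. The superposition of these decisions is at least as good as the optimal policy, and it fits in batteries enlarged by a factor $4+\log_2\kappa$, where $\kappa$ is an explicit condition number. With the original batteries, one obtains at least the fraction $1/(4+\log_2\kappa)$ of the optimal saving. No linear decomposition of this type avoids the logarithm, see Proposition~\ref{prop:lower}.

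When the demands have a common shape, the price is constant and there is no power rating, at most $n$ single-battery problems give the exact optimum, see Theorem~\ref{th:exact}. For finite-state Markov data of polynomial magnitude, both reductions yield algorithms which are polynomial in the horizon and in the number of batteries simultaneously, see Corollary~\ref{cor:algo}.

Theorem~\ref{th:ac} transfers these guarantees to the non-convex AC problem on radial networks, with an error of second order in the voltage drop. It has no condition on the direction of the flows, but the network limits must leave a margin to the computed policy.

\subsection{Related work}
Qin et al.\ \cite{qin} describe the control of storage networks under uncertainty as an open problem. Their online algorithm covers more general devices and costs than ours. Its guarantee is additive, and is small when the batteries take many steps to fill. Kanoria et al.\ \cite{kanoria} replace hard limits by quadratic penalties and, for independent noise on transitive networks, decouple the problem by Fourier analysis. Lin and Bitar \cite{lin} optimize affine policies, and Zocca and Zwart \cite{zocca} static sharing factors. Girard \cite{girard} computes exact value functions for one battery on a scenario tree. Tang and Low \cite{tang} study the placement of storage under a common deterministic load shape, which is the closest precedent for the hypothesis of Theorem~\ref{th:exact}. To our knowledge, Theorem~\ref{th:main} is the first reduction to single-battery problems which keeps hard storage limits and whose guarantee is uniform over the noise and the horizon.

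Several tools come from elsewhere. Exact decomposition into one-dimensional stochastic problems goes back to Clark and Scarf \cite{clark}. The squaring identity in Lemma~\ref{lem:scales} is that of the linear solver of Peng and Spielman \cite{peng}, and the factorization of its last term is due to Kaykobad \cite{kaykobad}. Lemma~\ref{lem:nested} is a monotone comparative statics statement \cite{topkis}, and Algorithm~\ref{alg} follows a parametric linear complementarity path \cite{cottle}. Superposition of nested layers is familiar in hysteresis theory \cite{brokate}. Section~\ref{sec:ac} uses a fixed-point argument in the style of \cite{bolognani} and Lagrangian duality as in \cite{lavaei}.

\subsection{Outline of the paper}
Section~\ref{sec:model} gives the model and Section~\ref{sec:agg} the relaxation. Sections~\ref{sec:log} and~\ref{sec:exact} bound its gap, and Section~\ref{sec:algo} treats computation. Section~\ref{sec:ac} returns to the AC equations. Sections~\ref{sec:disc} and~\ref{sec:ex} discuss the hypotheses and give examples.

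\subsection{Notation}
We write $\mathbf{i}$ for the imaginary unit, $z^*$ for the conjugate of $z$, $\one$ for the all-ones vector and $\one_i$ for the $i$-th basis vector. Inequalities and moduli of vectors and matrices are entrywise, and $\preceq$ is the semidefinite order.

The buses are $0,\dots,n$, with substation $0$. Line $i$ joins bus $i\ge1$ to its parent and has impedance $z_i$, with $r_i=\Re z_i>0$. The set $\Pa_i$ contains the lines on the path from $i$ to $0$, line $i$ included. The set $\Sub_i=\{f\neq i: i\in\Pa_f\}$ contains the lines below bus $i$.

\section{The multistage stochastic AC OPF model}\label{sec:model}

\subsection{Formulation of the problem}
The time steps $t=0,\dots,T-1$ have durations $\Delta_t>0$. Information is given by an arbitrary filtration $(\mathcal F_t)$, which may or may not come from a finite tree. Non-anticipative means adapted to $(\mathcal F_t)$. The active net demands $d_{i,t}$, the reactive demands $q^d_{i,t}$ and the price $p_t$ are bounded and adapted. Losses carry an additional unit cost $c_{\rm loss}$, and we assume that $a_t=p_t+c_{\rm loss}$ is bounded below by a positive constant.

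Let $H$ be the Hilbert space of adapted square-integrable real processes, with
\[
\langle x,y\rangle=\E\sum_t\Delta_t\,a_t\,x_t\,y_t .
\]
For a charging schedule $u\in H$, let $Z_t(u)=\sum_{s<t}\Delta_su_s$. The schedules of a battery of unit capacity and duration $\tau\geq0$ form the set
\[
\U=\bigl\{u\in H:\ |Z_t(u)|\le\tfrac12\text{ and }\tau|u_t|\le1\text{ for all }t,\quad Z_T(u)=0\bigr\}.
\]
The case $\tau=0$ corresponds to the absence of a power rating. Bus $i$ has capacity $\X_i\ge0$. A schedule $u\in H^n$ is \emph{feasible for $\X$} if $u_i\in\X_i\U$ for all $i$. The set $\U$ is closed, convex and symmetric. Hence, for real $\alpha_k$ and $b_k\geq0$,
\begin{equation}\label{eq:calculus}
U^k\in b_k\U\text{ for all }k,\quad \sum_k|\alpha_k|b_k\le b\qquad\Longrightarrow\qquad\sum_k\alpha_kU^k\in b\,\U .
\end{equation}

We use the Branch Flow Model, with flows $S$ directed towards the substation, squared currents $\mathcal I$ and squared voltages $v$. At each time, almost surely, for each bus $i\geq1$ with parent $j$:
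\begin{align}
&s_i=-d_i-u_i+\mathbf i\,(q_i-q_i^d),\qquad \underline q_i\le q_i\le\overline q_i,\label{eq:inj}\\
&S_i=s_i+\sum_{k\text{ child of }i}(S_k-z_k\mathcal I_k),\label{eq:bal}\\
&v_i-v_j=2\Re(z_i^*S_i)-|z_i|^2\mathcal I_i,\qquad v_0=1,\label{eq:volt}\\
&v_i\,\mathcal I_i=|S_i|^2,\label{eq:cone}\\
&\underline v_i\le v_i\le\overline v_i,\qquad 0\le\mathcal I_i\le\overline{\mathcal I}_i,\qquad |S_i|\le\overline S_i.\label{eq:lim}
\end{align}
All bounds are finite and $\underline v_i>0$. The losses are $\ell=\sum_ir_i\mathcal I_i$, and the substation supplies the active power $\one\cdot(d+u)+\ell$. Problem $(P[\X])$ is to minimize
\begin{equation}\label{eq:cost}
C=\E\sum_t\Delta_t\bigl(p_t\,\one\cdot(d_t+u_t)+a_t\,\ell_t\bigr)
\end{equation}
over adapted variables which satisfy \eqref{eq:inj}--\eqref{eq:lim}, with $u$ feasible for $\X$. This is the problem of \cite{gvg} with unit efficiencies and a linear cost. Replacing $=$ by $\ge$ in \eqref{eq:cone} gives its SOC relaxation $(P_{\rm SOC}[\X])$.

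\subsection{The quadratic-loss model}
The linearized flows \cite{baran} are $\Slin_i=s_i+\sum_{f\in\Sub_i}s_f$. Equations \eqref{eq:bal} are equivalent to
\begin{equation}\label{eq:lin}
\Slin_i=S_i+\sum_{f\in\Sub_i}z_f\mathcal I_f .
\end{equation}
Let $R_{ij}=\sum_{f\in\Pa_i\cap\Pa_j}r_f$. Then
\[
\sum_ir_i|\Slin_i|^2=(d+u)^\top R(d+u)+(q-q^d)^\top R(q-q^d).
\]
The matrix $L=R^{-1}$ is the Laplacian with conductances $1/r_i$, without its row and column $0$. It satisfies:
\begin{enumerate}
\item[\bf(H.Net)] $L$ is symmetric positive definite, $L_{ij}\le0$ for $i\neq j$, and $L\one\ge0$.
\end{enumerate}
Under (H.Net), the principal submatrices of $L$ have non-negative inverses, and the Schur complements of $L$ again satisfy (H.Net) \cite{berman}. Theorems~\ref{th:main} and~\ref{th:exact} use only (H.Net), so they also hold for meshed resistive networks.

In \eqref{eq:cost}, replace $\ell$ by $\sum_ir_i|\Slin_i|^2$ and drop the limits \eqref{eq:lim}. The reactive part then becomes a static problem. For the active part, set
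\[
\hd_t=d_t+\frac{p_t}{2a_t}L\one,\qquad \langle y,y'\rangle_R=\sum_{i,j}R_{ij}\langle y_i,y'_j\rangle .
\]
Completing the square shows that, up to a constant, the active part is
\[
(Q[\X])\qquad\min\bigl\{\|\hd+u\|_R^2:\ u\text{ feasible for }\X\bigr\}.
\]
If the price is constant, the second term of $\hd$ is orthogonal to all schedules with $Z_T(u_i)=0$. In that case we take $\hd=d$.

We say that $u\in H^n$ is \emph{$\zeta$-dominant} if
\begin{equation}\label{eq:dom}
2\langle\hd+u,\,u'-u\rangle_R\ge-\zeta\qquad\text{for all $u'$ feasible for }\X,
\end{equation}
and \emph{dominant} if $\zeta=0$. The schedule $u$ need not be feasible for $\X$. By convexity, \eqref{eq:dom} implies $\|\hd+u\|_R^2\le\val(Q[\X])+\zeta$. We keep the stronger property \eqref{eq:dom} because it is the one needed for the AC equations.

\section{Relaxation by aggregation of the batteries}\label{sec:agg}

An \emph{aggregation} is a finite family of vectors $\psi^k\in\mathbb R^n_+$ such that
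\begin{equation}\label{eq:agg}
\sum_k\psi^k(\psi^k)^\top\preceq R,\qquad \hd=\sum_k(\psi^k\cdot\hd)\,L\psi^k .
\end{equation}
It is \emph{complete} if the first relation is an equality. The second then holds for every $\hd$.

The vector $\psi^k$ defines a virtual battery with capacity $b_k=\psi^k\cdot\X$ and demand $\xi^k=\psi^k\cdot\hd$, hence a single-battery problem
\[
(Q_k)\qquad\min\bigl\{\|\xi^k+U\|^2:\ U\in b_k\U\bigr\}.
\]
Its unique solution is denoted by $U^k$. The \emph{recovered schedule} is
\begin{equation}\label{eq:rec}
u=\sum_kU^k\,L\psi^k .
\end{equation}
It is non-anticipative because the $U^k$ are. The \emph{enlargement factor} of the aggregation is the least $\Gamma$ such that $\sum_kb_k|L\psi^k|\le\Gamma\X$.

\begin{lemma}\label{lem:agg}
For every aggregation, the recovered schedule is dominant and
\[
\|\hd+u\|_R^2\le\sum_k\val(Q_k)\le\val(Q[\X]).
\]
If $\Gamma$ is finite, this schedule is feasible for $\Gamma\X$.
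\end{lemma}

\begin{proof}
Let $\alpha^k\in H$ and $y=\sum_k\alpha^kL\psi^k$. Then $\|y\|_R^2=\sum_k\langle\alpha^k,\psi^k\cdot y\rangle$, and $\sum_k\|\psi^k\cdot y\|^2\le\|y\|_R^2$ by \eqref{eq:agg}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contr}
\Bigl\|\sum_k\alpha^kL\psi^k\Bigr\|_R^2\le\sum_k\|\alpha^k\|^2 .
\end{equation}
Take $\alpha^k=\xi^k+U^k$. Then $y=\hd+u$, and \eqref{eq:contr} is the first claimed inequality.

Let $u'$ be feasible for $\X$ and $y'=\hd+u'$. Since $\psi^k\geq0$, we have $\psi^k\cdot u'\in b_k\U$ by \eqref{eq:calculus}. Therefore $\|y'\|_R^2\ge\sum_k\|\psi^k\cdot y'\|^2\ge\sum_k\val(Q_k)$, which is the second inequality. The optimality condition of $(Q_k)$ gives $\langle\alpha^k,\psi^k\cdot y'\rangle\ge\|\alpha^k\|^2$. Summing over $k$,
\[
\langle y,y'\rangle_R=\sum_k\langle\alpha^k,\psi^k\cdot y'\rangle\ge\sum_k\|\alpha^k\|^2\ge\|y\|_R^2 .
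\]
Thus $u$ is dominant. Feasibility for $\Gamma\X$ follows from \eqref{eq:calculus}.
\end{proof}

The noise has now disappeared from the question. It remains to find a complete aggregation with a small enlargement factor.

\section{A logarithmic enlargement for arbitrary noise}\label{sec:log}

\subsection{Aggregation over spatial scales}
We pool the buses by means of a random walk on the network, run for $1,2,4,\dots$ steps.

\begin{lemma}\label{lem:scales}
Assume (H.Net) and $\X_i>0$ for all $i$. Let $\lambda\ge\max_iL_{ii}/\X_i$, $\kappa=\lambda\max_i(R\X)_i$ and $J=\lceil\log_2(2\kappa)\rceil$. There is a complete aggregation with at most $nJ+n(n+1)/2$ vectors and with $\Gamma\le J+3/2$.
\end{lemma}

\begin{proof}
Note that $\kappa\ge1$, since $R\geq0$ and $R_{ii}L_{ii}\ge1$. Set
\[
D=\lambda\operatorname{diag}(\X),\qquad M=I-D^{-1}L,\qquad M_j=M^{2^j},\qquad P_j=\sum_{l<2^j}M^l .
\]
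We have $M\ge0$, $M\one\le\one$ and $DM=M^\top D$. Moreover $R=(I-M)^{-1}D^{-1}$ and $LP_j=D(I-M_j)$. It follows that
\begin{equation}\label{eq:P}
P_j\one\le2^j\one,\qquad P_j\one=(I-M_j)\,\lambda R\X\le\kappa\one .
\end{equation}
The vectors $M^l\one$ are non-increasing in $l$, so $2^JM_J\one\le P_J\one\le\kappa\one$. Thus $M_J\one\le\frac12\one$. Consequently $N_J=(I-M_J)^{-1}$ exists and satisfies $N_J\ge I$ and $N_J\one\le2\cdot\one$. For $j<J$, set $N_j=\frac12I$.

\emph{Step 1: splitting $R$.} Apply the identity
\[
\frac1{1-x}=\frac12+\frac12\,\frac{(1+x)^2}{1-x^2}
\]
successively to $M_0,\dots,M_{J-1}$, and use $P_{j+1}=P_j(I+M_j)$. This yields $(I-M)^{-1}=\sum_{j=0}^J2^{-j}P_j^2N_j$. Since $P_jD^{-1}=D^{-1}P_j^\top$,
\begin{equation}\label{eq:split}
R=\sum_{j=0}^J2^{-j}\,P_j\,(N_jD^{-1})\,P_j^\top .
\end{equation}

\emph{Step 2: non-negative factors.} We write $N_jD^{-1}=\sum_{g\in G_j}gg^\top$ with vectors $g\ge0$. For $j<J$ the matrix is diagonal, and $n$ vectors suffice. For $j=J$, the matrix $B=DN_J$ is symmetric and non-negative, and $(B\one)_i\le2D_{ii}\le2B_{ii}$. Hence all coefficients are non-negative in
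\[
B=\sum_{i<l}B_{il}(\one_i+\one_l)(\one_i+\one_l)^\top+\sum_i\bigl(2B_{ii}-(B\one)_i\bigr)\one_i\one_i^\top .
\]
As $N_JD^{-1}=D^{-1}BD^{-1}$, this gives $G_J$, with at most $n(n+1)/2$ vectors. By \eqref{eq:split}, the vectors
\[
\psi=2^{-j/2}P_j\,g,\qquad 0\le j\le J,\quad g\in G_j,
\]
form a complete aggregation.

\emph{Step 3: the enlargement factor.} For such a vector,
\[
|L\psi|\le2^{-j/2}D(I+M_j)g,\qquad \psi\cdot\X=2^{-j/2}\lambda^{-1}g^\top DP_j\one .
\]
Summing the products over $g\in G_j$, we obtain
\[
\sum_{g\in G_j}(\psi\cdot\X)\,|L\psi|\le2^{-j}\operatorname{diag}(\X)\,(I+M_j)\,N_j\,P_j\one .
\]
For $j<J$, the first bound in \eqref{eq:P} shows that the right-hand side is at most $\X$. For $j=J$, the second shows that it is at most $2^{-J}\cdot\frac32\cdot2\cdot\kappa\,\X\le\frac32\X$. Adding the scales proves the lemma.
\end{proof}

Let $\mathcal A=\{i:\X_i>0\}$, which we assume non-empty, and define
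\[
\kappa=\max_{i\in\mathcal A}\frac{L_{ii}}{\X_i}\cdot\max_{i\in\mathcal A}(R\X)_i,\qquad \gamma=4+\log_2\kappa .
\]
On a radial network, $\kappa\le n^3(r_{\max}/r_{\min})(\X_{\max}/\X_{\min})$, where the extreme capacities are taken over $\mathcal A$.

\begin{theorem}[Reduction to single batteries]\label{th:main}
Assume (H.Net). There are at most $n(n+\gamma)$ single-battery problems, built with weights which depend only on $R$ and $\X$, with the following property. For every horizon, filtration and duration $\tau\geq0$, and all data as in Section~\ref{sec:model}, the recovered schedule $u$ is non-anticipative, dominant, and feasible for $\gamma\X$. In particular,
\[
\val(Q[\gamma\X])\le\|\hd+u\|_R^2\le\val(Q[\X]).
\]
The schedule $u/\gamma$ is feasible for $\X$ and achieves at least the fraction $1/\gamma$ of the optimal saving:
\[
\|\hd\|_R^2-\|\hd+u/\gamma\|_R^2\ \ge\ \frac1\gamma\Bigl(\|\hd\|_R^2-\val(Q[\X])\Bigr).
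\]
\end{theorem}

\begin{proof}
We first eliminate the buses without storage. Let $\tilde R=R_{\mathcal{AA}}$ and $\tilde d=\tilde R^{-1}(R\hd)_{\mathcal A}$. For schedules $u,u'$ supported on $\mathcal A$,
\[
\langle\hd+u,u'-u\rangle_R=\langle\tilde d+u_{\mathcal A},u'_{\mathcal A}-u_{\mathcal A}\rangle_{\tilde R}.
\]
So it suffices to prove dominance for $(\tilde R,\tilde d)$. The matrix $\tilde R^{-1}$ is a Schur complement of $L$. It satisfies (H.Net), and its diagonal entries are at most the $L_{ii}$. Apply Lemma~\ref{lem:scales} to it, with $\lambda=\max_{i\in\mathcal A}L_{ii}/\X_i$. Since $J+3/2\le\gamma$, Lemma~\ref{lem:agg} gives dominance and feasibility for $\gamma\X$. The last inequality follows from the convexity of the cost on the segment $[0,u]$.
\end{proof}

\subsection{The logarithm is needed for complete aggregations}

\begin{proposition}\label{prop:lower}
On a path with $r_i=\X_i=1$ for $i=1,\dots,n$, every complete aggregation has $\Gamma\ge(\ln n)/(5\pi)$.
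\end{proposition}

\begin{proof}
Let $\theta_l=(2l-1)\pi/(2n+1)$ for $l=1,\dots,n$. The matrix $L$ has eigenvalues $\mu_l=4\sin^2(\theta_l/2)$ and orthonormal eigenvectors $\chi_l$, with entries $2(2n+1)^{-1/2}\sin(i\theta_l)$. These entries have squares at most $2/n$. With $\omega_l=2l/(2n+1)$, we have $\omega_l^2\le\mu_l\le\pi^2\omega_l^2$.

Let $A_k=\|\psi^k\|_1$ and $B_k=\|L\psi^k\|_1$, zero vectors being discarded. Since $\chi_l\cdot\psi^k=\mu_l^{-1}\chi_l\cdot L\psi^k$,
\[
\mu_l(\chi_l\cdot\psi^k)^2\le\frac2n\min\Bigl(\pi^2\omega_l^2A_k^2,\frac{B_k^2}{\omega_l^2}\Bigr)=\frac{2\pi}nA_kB_k\min\Bigl(\frac{l^2}{l_k^2},\frac{l_k^2}{l^2}\Bigr)
\]
for some real $l_k>0$. By completeness, the left-hand side sums over $k$ to $\mu_l\chi_l^\top R\chi_l=1$. Divide by $l$ and sum over $l$. In $\sum_ll^{-1}\min(l^2/l_k^2,l_k^2/l^2)$, the terms $l\le l_k$ contribute at most $1$ and the others at most $3/2$. Hence $\ln n\le\frac{5\pi}n\sum_kA_kB_k$. Finally, $b_k=A_k$, and summing the inequalities which define $\Gamma$ over the buses gives $\sum_kA_kB_k\le n\Gamma$.
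\end{proof}

On this path $\kappa=n(n+1)$ for $n\geq2$, so the best enlargement factor has order exactly $\log n$.

\section{Vanishing gap for a common load shape}\label{sec:exact}

In this section, $\hd_t=\xi_t\,w$, where $w\in\mathbb R_+^n\setminus\{0\}$ is deterministic and $\xi\in H$ is arbitrary. This holds when the price is constant and the net demands are non-negative multiples of one random signal. An aggregation tailored to $w$ then removes the enlargement.

For $\beta\ge0$, let $U(\beta)$ be the minimizer of $\|\xi+U\|^2$ over $\beta\U$, and let $V(\beta)$ be the minimum.

\begin{lemma}\label{lem:nested}
If $\tau=0$ and $0\le\beta\le\beta'$, then $U(\beta')-U(\beta)\in(\beta'-\beta)\U$.
\end{lemma}

\begin{proof}
Write $U,U'$ for the two schedules, $Z=Z(U)$, $Z'=Z(U')$ and $\delta=(\beta'-\beta)/2$. Let $Y_t=(Z'_t-Z_t-\delta)_+$ and $y_t=(Y_{t+1}-Y_t)/\Delta_t$. The process $y$ is adapted, and $Y_0=Y_T=0$. Where $Y>0$, we have
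\[
Z\le Z+Y=Z'-\delta\le\beta/2,\qquad Z'\ge Z'-Y=Z+\delta\ge-\beta'/2 .
\]
Thus $U+y\in\beta\U$ and $U'-y\in\beta'\U$. The two optimality conditions give $\langle\xi+U,y\rangle\ge0\ge\langle\xi+U',y\rangle$, whence $\langle U'-U,y\rangle\le0$. On the other hand, $x\mapsto(x-\delta)_+$ is non-decreasing and $1$-Lipschitz, so $(U'_t-U_t)y_t\ge y_t^2$. Therefore $y=0$ and $Z'-Z\le\delta$. Replacing $\xi$ by $-\xi$ gives $Z'-Z\ge-\delta$.
\end{proof}

Algorithm~\ref{alg} has a physical reading. Constant currents $w$ are injected in the network, and each battery grounds its bus until it has absorbed its capacity. The vector $\varphi^k$ contains the absorption rates during phase $k$.

\begin{algorithm}[h]
\caption{Exhaustion of the batteries}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A_0=\emptyset$, $\beta_0=0$, $\nu^0=0$, $\varphi^1=w$, $k=1$.
\WHILE{$\varphi^k\neq0$}
\STATE Let $\delta_k\geq0$ be the largest number such that $\sum_{l\le k}\delta_l\varphi^l\le\X$, and let $i_k$ be a bus where equality holds and $\varphi^k_{i_k}>0$.
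\STATE Set $\beta_k=\beta_{k-1}+\delta_k$ and $A_k=A_{k-1}\cup\{i_k\}$.
\STATE Let $\nu^k$ vanish outside $A_k$ and satisfy $(L\nu^k)_i=w_i$ for $i\in A_k$.
\STATE Set $\varphi^{k+1}=w-L\nu^k$ and $e^k=\varphi^k-\varphi^{k+1}$, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By (H.Net), $\nu^k\ge0$. Hence $\varphi^{k+1}$ vanishes on $A_k$ and is at least $w_i$ at the other buses $i$. The algorithm is therefore well defined, and stops after $K\le n$ phases with $\varphi^{K+1}=0$.

\begin{theorem}[Exact superposition]\label{th:exact}
Assume (H.Net), $\tau=0$ and $\hd=\xi w$ with $w\geq0$, $w\neq0$. Let $m_k=(e^k)^\top Re^k$. The schedule
\[
u=\sum_{k=1}^KU(\beta_k)\,e^k
\]
is dominant and feasible for $\X$. It solves $(Q[\X])$, and $\val(Q[\X])=\sum_km_kV(\beta_k)$.
\end{theorem}

\begin{proof}
The vector $Re^k=\nu^k-\nu^{k-1}$ vanishes outside $A_k$. On $A_k$, the vector $e^k$ equals $\varphi^k$, which is non-negative there and positive at $i_k$. So $m_k>0$, and $Re^k\ge0$ by (H.Net). For $l>k$, the vector $e^l$ vanishes on $A_k$. Hence $(e^l)^\top Re^k=0$.

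Since $\varphi^l=\sum_{j\ge l}e^j$, we get $(\varphi^l)^\top Re^k=m_k$ for $l\le k$. In particular $w^\top Re^k=m_k$. On $A_k$ we have $\X=\sum_{l\le k}\delta_l\varphi^l$, so $\X^\top Re^k=\beta_km_k$.

Set $\psi^k=Re^k/\sqrt{m_k}\geq0$. Bessel's inequality and $w=\sum_ke^k$ give \eqref{eq:agg}. Problem $(Q_k)$ has demand $\sqrt{m_k}\,\xi$ and capacity $\sqrt{m_k}\,\beta_k$. Its solution is $\sqrt{m_k}\,U(\beta_k)$ and its value is $m_kV(\beta_k)$. Thus $u$ is the recovered schedule, and Lemma~\ref{lem:agg} applies.

It remains to prove feasibility for $\X$. Summation by parts gives
\[
u=\sum_k\bigl(U(\beta_k)-U(\beta_{k-1})\bigr)\,\varphi^k .
\]
By Lemma~\ref{lem:nested}, the $k$-th difference lies in $\delta_k\U$. Since $\varphi^k\ge0$ and $\sum_k\delta_k\varphi^k\le\X$, we conclude by \eqref{eq:calculus}. All the inequalities of Lemma~\ref{lem:agg} are then equalities.
\end{proof}

The network and the noise are completely separated: $(\beta_k,e^k,m_k)$ depend only on $R$, $w$ and $\X$, whereas $U$ and $V$ do not involve the network.

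\section{Computation without a scenario tree}\label{sec:algo}

\begin{corollary}\label{cor:algo}
Suppose that $(d_t,p_t)$ is a known function of $t$ and of the state of an $(\mathcal F_t)$-Markov chain with $m$ states and known transitions. Let $\Lambda\geq1$ bound $|d_{i,t}|$, $|p_t|$ and $\tau$, as well as $r_i$, $\Delta_t$, $a_t$, the non-zero $\X_i$, and the inverses of these last four quantities. For every $\zeta>0$, one can compute a $\zeta$-dominant feedback policy, feasible for $\gamma\X$, with a number of arithmetic operations and square roots polynomial in $n$, $T$, $m$, $\Lambda$ and $1/\zeta$. Under the assumptions of Theorem~\ref{th:exact}, the policy can be taken feasible for $\X$.
\end{corollary}

\begin{proof}
Both aggregations are computed by polynomially many matrix operations. By \eqref{eq:agg}, $b_k^2\le\X^\top R\X$ and $(\xi_t^k)^2\le\hd_t^\top R\hd_t$, so the data of $(Q_k)$ are polynomially bounded. We may assume $b_k>0$.

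Fix $\vartheta\in(0,1)$ and set $\eta=\vartheta b_k/(2\max(1,\tau/\Delta_{\min}))$. Round $(1-\vartheta)Z(U^k)$ towards zero on the grid $\eta\mathbb Z$. Rounding changes each increment by at most $2\eta$, which the factor $1-\vartheta$ compensates. We thus obtain a schedule in $b_k\U$, uniformly within $2\vartheta b_k/\Delta_{\min}$ of $U^k$.

Backward dynamic programming on pairs (Markov state, grid point) finds in polynomial time the best schedule $\hat U^k\in b_k\U$ with states on this grid. Its cost exceeds $\val(Q_k)$ by at most $\vartheta$ times a polynomial. By the optimality condition of $(Q_k)$, this excess bounds $\|\hat U^k-U^k\|^2$.

Let $\hat u=\sum_k\hat U^kL\psi^k$. By \eqref{eq:contr}, $\|\hat u-u\|_R^2\le\sum_k\|\hat U^k-U^k\|^2$. In the setting of Theorem~\ref{th:main}, $\hat u$ is feasible for $\gamma\X$ by \eqref{eq:calculus}. In the setting of Theorem~\ref{th:exact}, we clip $Z(\hat u_i)$ to $[-\X_i/2,\X_i/2]$. This gives a feasible schedule and does not increase the distance to $Z(u_i)$ at any time, so $\|\hat u-u\|_R$ grows by a polynomial factor at most.

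Finally, all the schedules involved have polynomially bounded norms. So replacing $u$ by $\hat u$ changes the left-hand side of \eqref{eq:dom} by at most $\|\hat u-u\|_R$ times a polynomial. An inverse polynomial value of $\vartheta$ concludes the proof.
\end{proof}

The scenario tree of the same problem can have $m^{T-1}$ leaves. Online, the controller only stores the states of the virtual batteries and applies \eqref{eq:rec}.

\section{Bounding the gap for the AC problem}\label{sec:ac}

The network is radial in this section. Given a schedule $u$, let $q_t$ minimize $(q-q^d_t)^\top R(q-q^d_t)$ over $[\underline q,\overline q]$. Let $\sigma$ be the linearized flows generated by $(u,q)$. For a deterministic vector $h$ with positive entries, define
\[
\varepsilon=\max_i\Bigl(\sum_{f\in\Pa_i}|z_f|h_f+\frac1{h_i}\sum_{f\in\Sub_i}|z_f|h_f^2\Bigr),\qquad
\varrho=\frac{\max_i|z_i|/r_i}{\min_i|z_i|/r_i}.
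\]
If each $h_i$ is at least the sum of its values at the children of $i$, an induction from the leaves gives $\varepsilon\le\max_i\sum_{f\in\Pa_i}|z_f|h_f$. This is the usual bound on the voltage drop for currents $h$. We assume that some $h$ satisfies:
\begin{enumerate}
\item[\bf(H.Env)] $3\varrho\varepsilon<1$, and $|\sigma_t|\le(1-\varepsilon)h$ almost surely for all $t$. For all $i$, we have $\underline v_i\le(1-\varepsilon)^2$, $(1+\varepsilon)^2\le\overline v_i$, $h_i^2\le\overline{\mathcal I}_i$ and $(1+\varepsilon)h_i\le\overline S_i$.
\end{enumerate}
For $\tau>0$, this can be checked a priori from the bounds on the demands and from the power ratings of the batteries in which $u$ fits.

The next two lemmas concern one time step and one scenario. For $W\in\mathbb C^n$, which stands for the conjugate line currents, set $E_0=1$ and
\[
E_i=1+\sum_{f\in\Pa_i}z_fW_f^*,\qquad F(W)_i=(E_i-1)W_i+\sum_{f\in\Sub_i}z_f|W_f|^2 .
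\]
We write $(x,y)_r=\sum_ir_i\Re(x_i^*y_i)$, and $\|\cdot\|_r$ for the associated norm.

\begin{lemma}\label{lem:currents}
(i) If $W+F(W)=\Slin$, then $S_i=E_iW_i$, $\mathcal I_i=|W_i|^2$ and $v_i=|E_i|^2$ satisfy \eqref{eq:bal}--\eqref{eq:cone}.

(ii) Let $(S,\mathcal I,v)$ satisfy \eqref{eq:bal}, \eqref{eq:volt}, $v_i>0$ and $v_i\mathcal I_i\ge|S_i|^2$ for all $i$. There is a random vector $W$, with finitely many values, such that $|W_i|^2$ has mean $\mathcal I_i$ and $W+F(W)$ has mean $\Slin$.
\end{lemma}

\begin{proof}
For (i), the hypothesis is \eqref{eq:lin}. Equation \eqref{eq:volt} follows from $E_j=E_i-z_iW_i^*$, where $j$ is the parent of $i$, and \eqref{eq:cone} is clear.

For (ii), let $\tilde S_i=S_i-z_i\mathcal I_i$. By \eqref{eq:volt}, $v_j\mathcal I_i-|\tilde S_i|^2=v_i\mathcal I_i-|S_i|^2\ge0$. Starting from the root, define
\[
W_i=\tilde S_iE_j^*/v_j\pm\sqrt{\mathcal I_i-|\tilde S_i|^2/v_j},
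\]
with independent fair signs. Suppose that $|E_j|^2$ has mean $v_j$. Then $|W_i|^2$ has mean $\mathcal I_i$ and $E_jW_i$ has mean $\tilde S_i$. Hence $E_iW_i$ has mean $S_i$, and $|E_i|^2$ has mean $v_j+2\Re(z_i^*\tilde S_i)+|z_i|^2\mathcal I_i=v_i$. We conclude by induction and \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:est}
(i) If $|W|\le h$, then $\|F(W)\|_r\le\varrho\varepsilon\|W\|_r$.

(ii) If $|\sigma|\le h$, then $2|(\sigma,F(W))_r|\le3\varrho\varepsilon\|W\|_r^2$ for every $W\in\mathbb C^n$.
\end{lemma}

\begin{proof}
Let $(x,y)_z=\sum_i|z_i|x_iy_i$ on $\mathbb R^n$, and
\[
(Nx)_i=h_i\sum_{f\in\Pa_i}|z_f|x_f+\sum_{f\in\Sub_i}|z_f|h_fx_f .
\]
The matrix $N$ is non-negative and self-adjoint for $(\cdot,\cdot)_z$, and $Nh\le\varepsilon h$. Its operator norm is therefore at most $\varepsilon$. Put $x=|W|$.

If $x\le h$, then $|F(W)|\le Nx$. Passing from the weights $|z_i|$ to the weights $r_i$ costs a factor $\sqrt\varrho\le\varrho$, which proves (i). For arbitrary $W$,
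\begin{align*}
2\sum_i|z_i|h_i|F(W)_i|&\le2\sum_i\sum_{f\in\Pa_i}|z_i||z_f|h_ix_ix_f+2\sum_f|z_f|x_f^2\sum_{i\in\Pa_f\setminus\{f\}}|z_i|h_i\\
&=(x,Nx)_z+\sum_f|z_f|x_f^2\Bigl(|z_f|h_f+2\sum_{i\in\Pa_f\setminus\{f\}}|z_i|h_i\Bigr)\\
&\le3\varepsilon\,(x,x)_z .
\end{align*}
Changing the weights on both sides costs a factor $\varrho$, which proves (ii).
\end{proof}

\begin{theorem}[Guarantee for the AC problem]\label{th:ac}
Let $u$ be $\zeta$-dominant and feasible for capacities $\X'$, and assume (H.Env). Then $(u,q)$ extends to a non-anticipative feasible point of $(P[\X'])$, whose cost $C$ and losses $\ell$ satisfy
\[
C\le\val(P_{\rm SOC}[\X])+\zeta+\frac{16\varrho^2\varepsilon^2}{1-3\varrho\varepsilon}\ \E\sum_t\Delta_ta_t\ell_t .
\]
\end{theorem}

\begin{proof}
\emph{Feasibility.} Fix a time and a scenario. For the norm $\max_i|W_i|/h_i$, the map $F$ is the diagonal of a real-bilinear map of norm at most $\varepsilon$. So $W\mapsto\sigma-F(W)$ maps $\{|W|\le h\}$ into itself, with Lipschitz constant at most $2\varepsilon<1$. Its fixed point $\bar W$ depends continuously on $\sigma$, hence is adapted. Lemma~\ref{lem:currents}(i) gives a solution of the AC equations with $\ell=\|\bar W\|_r^2$. Since $|\bar W|\le h$ and $|E_i-1|\le\varepsilon$, the limits \eqref{eq:lim} hold.

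\emph{A pointwise lower bound.} Define
\[
\Psi(W)=\|W\|_r^2-2\bigl(\sigma,\,W+F(W)-\sigma\bigr)_r ,
\]
so that $\Psi(\bar W)=\ell$. Write $2(\sigma,F(W))_r=(W,AW)_r$, with $A$ real-linear and self-adjoint. By Lemma~\ref{lem:est}(ii), $\|A\|\le3\varrho\varepsilon$. Half the gradient of $\Psi$ at $\bar W$ is
\[
G=\bar W-\sigma-A\bar W=-F(\bar W)-A\bar W ,
\]
and $\|G\|_r\le4\varrho\varepsilon\sqrt\ell$ by Lemma~\ref{lem:est}(i). As $\Psi$ is quadratic, for every $Y\in\mathbb C^n$,
\[
\Psi(\bar W+Y)\ge\ell+2(G,Y)_r+(1-3\varrho\varepsilon)\|Y\|_r^2\ge(1-\rho)\,\ell,\qquad \rho=\frac{16\varrho^2\varepsilon^2}{1-3\varrho\varepsilon}.
\]

\emph{Comparison.} Take any feasible point of $(P_{\rm SOC}[\X])$, with controls $(u',q')$, linearized flows $\sigma'$, losses $\ell'$ and cost $C'$. Averaging the last inequality over the random vector of Lemma~\ref{lem:currents}(ii) gives
\[
\ell'\ge(1-\rho)\ell+2(\sigma,\sigma'-\sigma)_r .
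\]
Now $(\sigma,\sigma'-\sigma)_r=(d+u)^\top R(u'-u)+(q-q^d)^\top R(q'-q)$, and the last term is non-negative by the choice of $q$. Multiply by $\Delta_ta_t$, add the price terms, sum over $t$ and take expectations. We obtain
\[
C'-C\ge2\langle\hd+u,u'-u\rangle_R-\rho\,\E\sum_t\Delta_ta_t\ell_t .
\]
The result follows from \eqref{eq:dom}.
\end{proof}

Theorem~\ref{th:ac} applies with $\X'=\gamma\X$ to the policy of Theorem~\ref{th:main}. It applies with $\X'=\X$ to that of Theorem~\ref{th:exact}. In the second case, the last two terms bound both the distance to the global optimum of the non-convex problem and its SOC relaxation gap. For $\varrho=1$ and $\varepsilon=0.03$, the last term is less than $1.6\%$ of the cost of losses.

\section{Discussion on applicability to real-world distribution networks}\label{sec:disc}

\subsection{Storage models}
Ohmic losses inside a battery can be represented by connecting it through an additional resistive line. For $\tau>0$, any lossless battery with capacity at most $\X_i$, power rating at most $\X_i/\tau$ and equal initial and final charges has its schedules in our model with capacity $2\X_i$ and duration $2\tau$. Theorem~\ref{th:main} thus also provides a comparison with such fleets, with a further factor two on the energy capacity. Constant conversion efficiencies below one, which \cite{gvg} allows, are not covered, since they break the symmetry of $\U$.

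\subsection{Costs and network limits}
The cost used in \cite{gvg} pays exports at a lower price than imports. It is at least the cost \eqref{eq:cost} taken at the import price, with equality in the absence of exports. So Theorem~\ref{th:ac} holds for it whenever the computed policy does not export.

Assumption (H.Env) concerns only the computed policy, and it allows reverse flows. It does not cover operation in which the batteries are needed to enforce a binding voltage or line limit.

\subsection{Nearly common load shapes}
Suppose that $\tau=0$ and $\hd=\xi w+\eta$, and let $u$ be the schedule of Theorem~\ref{th:exact} for $\xi w$. For every $u'$ feasible for $\X$, dominance gives
\[
\|\hd+u'\|_R^2-\|\hd+u\|_R^2\ge2\langle\eta,u'-u\rangle_R+\|u'-u\|_R^2\ge-\|\eta\|_R^2 .
\]
Hence, without any enlargement, the suboptimality in $(Q[\X])$ is at most the cost of the losses that the residual $\eta$ would cause alone.

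\section{Case studies}\label{sec:ex}
The following examples are computed by hand. We report no numerical experiment.

\subsection{Diffuse storage and solar production}
In the first use case of \cite{gvg}, consumption, solar capacity and storage are all proportional to one bus size $w_i$, and $\X=\beta w$. Take a constant price and lossless batteries. The single vector $\psi=Rw/\sqrt{w^\top Rw}$ is an aggregation with $\Gamma=1$. By Lemma~\ref{lem:agg}, the schedule $U(\beta)w$ solves $(Q[\X])$ for every $\tau$. All the batteries of the feeder are driven by one control problem, whose states are the clear-sky index and one state of charge.

\subsection{Concentrated storage}
Take the path $0$--$1$--$2$ with unit resistances, $w=(1,1)$, $\X=(1,3)$ and $\tau=0$. Algorithm~\ref{alg} gives $\beta_1=1$, $\beta_2=7/3$, $e^1=(1,-1/2)$ and $e^2=(0,3/2)$. Whatever the law of $\xi$,
\[
u_1=U(1),\qquad u_2=\tfrac32U(7/3)-\tfrac12U(1),\qquad \val(Q[\X])=\tfrac12V(1)+\tfrac92V(7/3).
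\]

\subsection{Arbitrary demands on a uniform feeder}
On a uniform path with $55$ batteries, $\kappa=3080$, and Lemma~\ref{lem:scales} gives $\Gamma\le14.5$. This worst-case bound is large in absolute terms, and the interest of Theorem~\ref{th:main} lies in its slow growth. On a given instance, $\sum_k\val(Q_k)$ is a lower bound on $\val(Q[\X])$ in any case, and gives an a posteriori certificate for any policy.

\section{Conclusion}
For lossless batteries of common duration and quadratic line losses, multi-stage stochastic control on a network reduces to independent single-battery problems. The price is a logarithmic enlargement of the batteries, uniform over horizons and noise processes. It vanishes for a common load shape in the absence of power ratings. On radial networks whose limits leave a margin, the guarantees extend to the AC equations up to a second-order term. Proposition~\ref{prop:lower} constrains only linear decompositions, so a constant factor might be reachable by other means. Conversion losses and binding network limits also remain open.

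\end{document}
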